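# Viscosity Solutions of Path-Dependent Bellman Equations on Compact Slices: the Iterated Logarithm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Zhang defined viscosity solutions of second order path-dependent Bellman equations by restricting the semi-jets to balls of an $\alpha$-Hölder space, $\alpha<\frac12$. We ask how thin these balls can be. Suppose that the coefficients are bounded and Lipschitz, that the diffusion coefficient is not identically zero, and that the balls are defined by a concave modulus of continuity $\omega$. We prove that a viscosity solution exists if and only if
$$\int_0^1\exp\big(-c\,\omega(h)^2/h\big)\,\frac{dh}{h}<\infty\quad\text{for some }c>0 .$$
In that case the value functional is the unique bounded, uniformly continuous solution with the given terminal value. Thus the exponent $\alpha=\frac12$ fails, whereas the modulus $\sqrt{h\log\log(1/h)}$ works, although almost no Brownian path has it. The negative half rests on a result in Dupire's calculus. Among the compact sets of continuous paths that are stable under stopping, we characterize those on which a $\mathscr C^{1,2}$ functional can vanish with its first derivatives while its Hessian is the identity.

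**Keywords:** path-dependent Bellman equation, viscosity solution, functional Itô calculus, modulus of continuity, law of the iterated logarithm.

## 1 Introduction

Viscosity solutions are the standard means of identifying the value function of a control problem with the solution of its Bellman equation; see Crandall, Ishii & Lions [5]. When the coefficients depend on the past of the state, the equation is posed on a space of paths, with the derivatives of Dupire [7] and Cont & Fournié [3]. This space is not locally compact, so the difference between a solution and a test functional need not attain an extremum.

Several remedies are known. Ekren, Keller, Touzi & Zhang [8] replace pointwise tangency by tangency in a nonlinear expectation. Cosso & Russo [4], Zhou [19] and Tang & Zhou [16] keep pointwise tangency and use a smooth variational principle. An older remedy is to test the equation on an increasing family of compact sets. It goes back to Soner [14] and, for first order path-dependent equations, to Lukoyanov [12]. Recent uniqueness results of this kind, for compact sets of Lipschitz paths, are due to Gomoyunov [10].

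Tang & Zhang [15] carried the method of compact sets to second order equations. Their sets are the balls $\mathbf C^\alpha_\mu$ of radius $\mu$ in a Hölder space. Both the tangency and the norm of a test functional are read on the ball, and the viscosity inequalities are required in the limit $\mu\to\infty$. They take $\alpha<\frac12$, so that the controlled diffusion stays in the ball for a while with high probability.

Must the balls really contain the paths of the diffusion? If so, the limit of the method would be Lévy's modulus $\sqrt{h\log(1/h)}$. On the other hand, Lipschitz balls already have a dense union, and large $\frac12$-Hölder balls contain paths with non-zero quadratic variation along dyadic partitions. One might therefore expect much thinner sets to serve equally well.

We show that the threshold lies between these two guesses. For bounded Lipschitz coefficients with $\sigma\not\equiv0$, it is the integral test in the abstract. When the test fails, the equation has no continuous super-solution at all (Theorem 3.3). When it holds, the value functional is the unique bounded, uniformly continuous solution (Corollary 3.5). For the modulus $\sqrt h\,(\log\log\frac1h)^{\nu}$, the test holds exactly when $\nu\ge\frac12$.

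For existence we cannot use the exit time from the ball, as [15] does, because below Lévy's modulus a non-degenerate diffusion exits at once. Instead we freeze the system at the exceptional times when it moves too fast. By Taylor's theorem on Brownian variation [17], a Brownian path has the modulus $\sqrt{h\log\log(1/h)}$ after a random change of clock, so the mere existence of martingales with this modulus is not new. Our Lemma 4.1 keeps the clock and gives a quantitative approximation of a prescribed Itô process.

The main new ingredient is Theorem 3.7, which gives non-existence. A smooth functional on all continuous paths determines its vertical Hessian [3, 7]. We show that this fails completely on a compact set, stable under stopping, that carries no semimartingale with non-zero quadratic variation. On such a set $|\gamma(t)|^2$ is exactly a pathwise stochastic integral. One-sided, approximate statements of this type belong to pathwise superhedging; see Vovk [18], Dolinsky & Soner [6], Hou & Obłój [11] and Bartl, Kupper, Prömel & Tangpi [1]. From that theory we borrow the use of the minimax theorem on a discretized path space. Here we need in addition an exact equality, a prescribed integrand on the set, and continuity on all càdlàg paths. The passage from approximate to exact representation is in the spirit of Bishop's interpolation theorem [2].

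The uniqueness proof adapts the gauge functional and the doubling argument of Zhou [19]. We include it because his theorem concerns a different class of test functionals. It needs neither the non-degeneracy nor the smoothness assumed in [15, Theorems 4.6 and 4.7].

Section 2 fixes the notation. Section 3 recalls the control problem and states the results. Sections 4, 5 and 6 treat existence, non-existence and uniqueness, and the Appendix contains a lemma on the oscillation of semimartingales.

## 2 Preliminaries

### 2.1 Calculus of path functionals

We use the notation of [15]. Fix $T>0$. Let $\hat\Lambda_t$ be the set of càdlàg paths $\gamma_t:[0,t]\to\mathbb R^n$, and let $\Lambda_t$ consist of the continuous ones that vanish at $0$. Put $\hat\Lambda=\bigcup_{t\le T}\hat\Lambda_t$ and $\Lambda=\bigcup_{t\le T}\Lambda_t$. The value of a path at time $s$ is $\gamma(s)$, its restriction to $[0,s]$ is $\gamma_s$, and $\|\cdot\|_0$ is the supremum norm. The path $\gamma_{t,s}$ is the constant extension of $\gamma_t$ to $[0,s]$, and $\gamma_t^x$ is obtained by adding $x$ to the last value of $\gamma_t$. The metric is
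$$d_p(\gamma_t,\eta_s)=\sqrt{|t-s|}+\|\gamma_{t,T}-\eta_{s,T}\|_0 .$$
The symbols $\mathscr C$, $\mathscr C_b$ and $\mathscr C_u$ denote continuous, bounded continuous and uniformly continuous functionals.

The horizontal derivative $D_t\psi(\gamma_t)$ is the right derivative of $s\mapsto\psi(\gamma_{t,s})$ at $t$. The vertical derivatives $D_x\psi(\gamma_t)$ and $D_{xx}\psi(\gamma_t)$ are the gradient and Hessian of $x\mapsto\psi(\gamma_t^x)$ at $0$. The class $\mathscr C^{1,2}(\Lambda)$ consists of restrictions of functionals on $\hat\Lambda$ that are continuous together with these three derivatives.

Fix $\beta\in(0,1)$. For $\mathbf Q\subset\Lambda$, let $|\psi|_{2,\beta;\mathbf Q}$ be the sum of the supremum norms and the $\beta$-Hölder seminorms over $(\mathbf Q,d_p)$ of $\psi$, $D_t\psi$, $D_x\psi$ and $D_{xx}\psi$.

A *semimartingale from time $t$* is a process with paths in $\Lambda_T$, on any filtered probability space, that is deterministic on $[0,t]$ and is a semimartingale on $[t,T]$. For such an $X$ and $\psi\in\mathscr C^{1,2}(\Lambda)$, the functional Itô formula ([7], [3], [15, Theorem 2.8]) gives, on $[t,T]$,
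$$d\psi(X_s)=D_t\psi(X_s)\,ds+\langle D_x\psi(X_s),dX(s)\rangle+\tfrac12\operatorname{Tr}\big(D_{xx}\psi(X_s)\,d\langle X\rangle(s)\big).\tag{2.1}$$

### 2.2 Space of paths with a given modulus

A *modulus* is a continuous, non-decreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Thus $\omega(ch)\le c\,\omega(h)$ for $c\ge1$, and $h\le C\omega(h)$ on $[0,T]$. Put
$$[\![\gamma_t]\!]_\omega=\sup_{0\le r<s\le t}\frac{|\gamma(s)-\gamma(r)|}{\omega(s-r)},\qquad \mathbf C^\omega_\mu=\{\gamma_t\in\Lambda:[\![\gamma_t]\!]_\omega\le\mu\}.$$
Each ball $\mathbf C_\mu^\omega$ is compact by the Arzelà–Ascoli theorem, and it is stable under restriction and constant extension. Every Lipschitz path belongs to some ball.

The integral test is
$$\int_0^1\exp\Big(-c\,\frac{\omega(h)^2}{h}\Big)\frac{dh}h<\infty\quad\text{for some }c>0.\tag{IL}$$
Let $h_k=2^{-k}T$ and $\bar\omega_k=\omega(h_k)^2/h_k$. On $[h_{k+1},h_k]$ we have $\bar\omega_k/4\le\omega(h)^2/h\le2\bar\omega_k$. Hence (IL) is equivalent to
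$$\sum_{k\ge0}e^{-c\bar\omega_k}<\infty\quad\text{for some }c>0.\tag{2.2}$$

### 2.3 A smooth gauge

Let $\vartheta(s)=1+3s^2-s^3$ on $[0,1]$ and $\vartheta(s)=3s$ for $s\ge1$. Put $F(m,x)=m^6\vartheta(|x|^6/m^6)$, with $F(0,x)=3|x|^6$. Zhou's gauge [19] can be written
$$\Upsilon(\gamma_t)=F(\|\gamma_t\|_0,\gamma(t)).$$
For a smooth path $\zeta\in\Lambda_T$, set $\Upsilon^\zeta(\gamma_t)=\Upsilon(\gamma_t-\zeta_t)$.

**Lemma 2.1.** (i) *We have $\Upsilon(\gamma_t)\ge\|\gamma_t\|_0^6$ and*
$$\Upsilon(\gamma_t-\eta_t)\le32\big(\Upsilon^\zeta(\gamma_t)+\Upsilon^\zeta(\eta_t)\big),$$
*with equality in the latter if $\zeta_t=(\gamma_t+\eta_t)/2$.*

(ii) *$\Upsilon^\zeta\in\mathscr C^{1,2}(\Lambda)$, and $|\Upsilon^\zeta|_{2,\beta;\mathbf Q}<\infty$ for bounded $\mathbf Q$. With $x=\gamma(t)-\zeta(t)$,*
$$|D_x\Upsilon^\zeta|\le C|x|^5,\qquad|D_{xx}\Upsilon^\zeta|\le C|x|^4,\qquad D_t\Upsilon^\zeta=-\langle D_x\Upsilon^\zeta,\zeta'(t)\rangle,$$
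*where $C$ depends only on $n$.*

*Proof.* The function $\vartheta\ge1$ is convex and non-decreasing, and $\vartheta(s)-s\vartheta'(s)\ge0$. So $(a,a')\mapsto a\vartheta(a'/a)$ is convex and non-decreasing in each variable. It follows that $\Upsilon$ is convex on $\Lambda_t$. It is also even and homogeneous of degree six, which gives (i).

Next, $\vartheta$ is $C^2$ with $\vartheta''$ Lipschitz, and $F=3|x|^6$ for $|x|\ge|m|$. By homogeneity, $F$ is $C^2$ with locally Lipschitz second derivatives. In the definition of $\Upsilon$, the norm may be replaced by the supremum over $[0,t)$. Hence the vertical derivatives of $\Upsilon^\zeta$ are $\partial_xF$ and $\partial_{xx}F$ at $(m,x)$, where $m=\|\gamma_t-\zeta_t\|_0$. The two bounds follow because $\vartheta'$ and $s\vartheta''(s)$ are bounded.

Under a constant extension of length $h$, the number $m$ changes by $O(h)$. If $|x|<m$, it does not change for small $h$; if $|x|=m$, then $\partial_mF=0$. This gives the formula for $D_t\Upsilon^\zeta$. Finally, $(t,m,x)$ is a $d_p$-Lipschitz function of $\gamma_t$. ∎

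## 3 The control problem and the associated Bellman equation

### 3.1 Bellman equation and viscosity solutions

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. Let $\mathcal U$ be the set of progressively measurable processes with values in a compact metric space $U$. Our assumption is the following.

**(H)** *The maps $b:\Lambda\times U\to\mathbb R^n$, $\sigma:\Lambda\times U\to\mathbb R^{n\times d}$, $f:\Lambda\times\mathbb R\times\mathbb R^d\times U\to\mathbb R$ and $g:\Lambda_T\to\mathbb R$ are bounded by a constant $L>0$ and are $L$-Lipschitz in each argument.*

Given $\gamma_t\in\Lambda$ and $u\in\mathcal U$, consider on $[t,T]$ the system
$$dX(s)=b(X_s,u(s))\,ds+\sigma(X_s,u(s))\,dW(s),\qquad X_t=\gamma_t,\tag{3.1}$$
$$-dY(s)=f(X_s,Y(s),Z(s),u(s))\,ds-Z(s)\,dW(s).\tag{3.2}$$
Write $\mathbb G^{\gamma_t,u}_{t,r}[\xi]$ for $Y(t)$ when (3.2) is solved on $[t,r]$ with $Y(r)=\xi$. The value functional is
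$$\tilde v(\gamma_t)=\operatorname*{ess\,sup}_{u\in\mathcal U}\mathbb G_{t,T}^{\gamma_t,u}[g(X_T)].$$

By [15, Proposition 3.4, Remark 4.8 and Theorem 3.6], $\tilde v$ is deterministic, bounded and $d_p$-Lipschitz, and it satisfies the dynamic programming principle
$$\tilde v(\gamma_t)=\sup_{u\in\mathcal U}E\,\mathbb G^{\gamma_t,u}_{t,t+\delta}[\tilde v(X_{t+\delta})],\qquad 0<\delta<T-t.\tag{3.3}$$
We have taken expectations in the essential supremum of [15], which is allowed because the family is directed upwards.

Define
$$\mathcal H(\gamma_t,r,p,A,u)=\tfrac12\operatorname{Tr}\big(\sigma\sigma^T(\gamma_t,u)A\big)+\langle b(\gamma_t,u),p\rangle+f\big(\gamma_t,r,\sigma^T(\gamma_t,u)p,u\big).$$
Put $H=\sup_{u\in U}\mathcal H$ and $\mathscr L\psi(\cdot,u)=D_t\psi+\mathcal H(\cdot,\psi,D_x\psi,D_{xx}\psi,u)$. The Bellman equation is
$$-\sup_{u\in U}\mathscr Lv(\gamma_t,u)=0,\qquad\gamma_t\in\Lambda,\ t<T.\tag{3.4}$$

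For $\gamma_t\in\mathbf C_\mu^\omega$ with $t\le T-\kappa$, consider the slice
$$\mathbf S_{\mu,\kappa}(\gamma_t)=\{\eta_s\in\mathbf C^\omega_\mu:\ t\le s\le t+\kappa,\ \|\eta_s-\gamma_{t,s}\|_0<\kappa\}.$$
The semi-jet $\mathcal J^\pm_{\mu,\kappa}(\gamma_t,v)$ is the set of $\psi\in\mathscr C^{1,2}(\Lambda)$ such that
$$|\psi|_{2,\beta;\mathbf S_{\mu,\kappa}(\gamma_t)}\le\kappa^{-1},\qquad\psi(\gamma_t)=v(\gamma_t),\qquad\pm(\psi-v)\ge0\ \text{ on }\mathbf S_{\mu,\kappa}(\gamma_t).$$

**Definition 3.1.** A functional $v\in\mathscr C(\Lambda)$ is an *$\omega$-viscosity sub-solution* of (3.4) if, for all $M_0>0$ and $\kappa\in(0,T)$,
$$\limsup_{\mu\to\infty}\ \sup_{\gamma_t,\ \psi\in\mathcal J^+_{\mu,\kappa}(\gamma_t,v)}\Big\{-\sup_{u\in U}\mathscr L\psi(\gamma_t,u)\Big\}\le0 .$$
It is an *$\omega$-viscosity super-solution* if, for all such $M_0$ and $\kappa$,
$$\liminf_{\mu\to\infty}\ \inf_{\gamma_t,\ \psi\in\mathcal J^-_{\mu,\kappa}(\gamma_t,v)}\Big\{-\sup_{u\in U}\mathscr L\psi(\gamma_t,u)\Big\}\ge0 .$$
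In both conditions $\gamma_t$ ranges over the paths of $\mathbf C_\mu^\omega$ with $\|\gamma_t\|_0<M_0$ and $t\le T-\kappa$, and $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$. An *$\omega$-viscosity solution* has both properties.

For $\omega(h)=h^\alpha$ with $\alpha<\frac12$, this is [15, Definition 4.3].

### 3.2 Main results

**Theorem 3.2 (Existence).** *Assume (H). If the modulus $\omega$ satisfies (IL), or if $\sigma\equiv0$, then $\tilde v$ is an $\omega$-viscosity solution of (3.4).*

**Theorem 3.3 (Non-existence).** *Assume (H), and let the modulus $\omega$ violate (IL).*

(i) *If $\sigma\not\equiv0$, then (3.4) has no $\omega$-viscosity super-solution.*

(ii) *If some path $\gamma_t$ satisfies $\sigma(\gamma_t,u)\ne0$ for all $u\in U$, then (3.4) has no $\omega$-viscosity sub-solution either.*

**Theorem 3.4 (Comparison).** *Assume (H), and let $\omega$ be any modulus. Let $v_1,v_2\in\mathscr C_b(\Lambda)\cap\mathscr C_u(\Lambda)$ be an $\omega$-viscosity sub-solution and super-solution, respectively, at least one of which is $d_p$-Lipschitz. If $v_1\le v_2$ on $\Lambda_T$, then $v_1\le v_2$ on $\Lambda$.*

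Since $\tilde v$ is Lipschitz, these theorems give the following criterion.

**Corollary 3.5.** *Assume (H) and $\sigma\not\equiv0$. Equation (3.4) has an $\omega$-viscosity solution if and only if $\omega$ satisfies (IL). In that case $\tilde v$ is the only solution in $\mathscr C_b(\Lambda)\cap\mathscr C_u(\Lambda)$ that equals $g$ on $\Lambda_T$.*

By (2.2), the modulus $h^\alpha$ satisfies (IL) exactly when $\alpha<\frac12$. A modulus comparable to $\sqrt h(\log\log\frac1h)^\nu$ near $0$ satisfies it exactly when $\nu\ge\frac12$.

We now state the result behind Theorem 3.3. Let $K\subset\Lambda_T$ be non-empty, compact and *stable under stopping*, which means that $\gamma_{t,T}\in K$ for all $\gamma\in K$ and $t\le T$. Write $\mathbf K=\{\gamma_t:\gamma\in K,\ t\le T\}$.

**Definition 3.6.** The set $K$ is *thin* if, for every $t<T$, every semimartingale from time $t$ with paths in $K$ has zero quadratic variation on $[t,T]$.

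**Theorem 3.7.** *A non-empty compact set $K\subset\Lambda_T$ that is stable under stopping is thin if and only if there is $q\in\mathscr C^{1,2}(\Lambda)$ such that*
$$q=0,\quad D_xq=0\quad\text{on }\mathbf K;\qquad D_tq=0,\quad D_{xx}q=I_n\quad\text{on }\Lambda.\tag{3.5}$$
*In that case $q$ can be chosen with $|q|\le C(1+\|\gamma_t\|_0^2)$ and $|D_xq|\le C(1+\|\gamma_t\|_0)$.*

**Corollary 3.8.** *For a modulus $\omega$ and $\mu>0$, the following are equivalent.*

(a) *$\omega$ satisfies (IL).*

(b) *Some non-constant continuous martingale has its paths in $\mathbf C^\omega_\mu$.*

(c) *Every $\psi\in\mathscr C^{1,2}(\Lambda)$ that vanishes on $\mathbf C^\omega_\mu$ has $D_{xx}\psi=0$ on $\mathbf C^\omega_\mu$.*

**Example 3.9.** Take the heat equation $-D_tv-\frac12\operatorname{Tr}D_{xx}v=0$ and $\omega(h)=\sqrt h$. By Lemma 7.1, Theorem 3.7 provides a functional $q_\mu$ for each ball $\mathbf C^\omega_\mu$. For a small $\kappa$ independent of $\mu$, the functional $\psi=-q_\mu$ lies in $\mathcal J^+_{\mu,\kappa}(\gamma_t,0)$, and $-\mathscr L\psi=n/2$. So even the classical solution $v\equiv0$ fails the test. This argument uses that the norm of $\psi$ is measured on the slice, as in [15]. Theorem 3.3 makes no claim about definitions that bound the test functionals outside the slice.

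## 4 Existence of viscosity solutions

We first force an Itô process into a ball by switching it off during a small part of the time.

**Lemma 4.1.** *Let $\omega$ satisfy (IL). There are $\lambda_0,c_0>0$, depending only on $\omega,L,T,n$, with the following property. Let $\xi=\int_0^\cdot\bar b\,dr+\int_0^\cdot\bar\sigma\,dW$, with progressively measurable coefficients bounded by $L$, and let $\lambda\ge\lambda_0$. Then there is a progressively measurable $\theta$ with values in $[0,1]$ such that*
$$\Big[\!\!\Big[\int_0^\cdot\theta\,d\xi\Big]\!\!\Big]_\omega\le\lambda\quad\text{a.s.},\qquad E\int_0^T(1-\theta)\,dr\le e^{-c_0\lambda^2}.$$

*Proof.* Put $\ell_k=\lambda\omega(h_k)/6$. Call $[ih_k,(i+1)h_k)$ an interval of generation $k$, and let $s_k$ be the left end of the one containing $s$. Fix $N$. We construct $\xi^N=\int_0^\cdot\theta^Nd\xi$ so that
$$\theta^N(s)=\mathbf 1\big\{|\xi^N(s)-\xi^N(s_k)|<\ell_k\ \text{ for all }k\le N\big\}.$$
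This is done successively on the intervals of generation $N$. On each of them the points $s_0,\dots,s_N$ are fixed. The process $\xi^N$ follows the increments of $\xi$ until one of the inequalities fails, and is constant for the rest of the interval. In particular, $|\xi^N(s)-\xi^N(s_k)|\le\ell_k$ for all $s$ and all $k\le N$.

Suppose that $h_{k+1}<s'-s\le h_k$ with $k\le N$. Then $s$ and $s'$ lie in the closures of the same or of adjacent intervals of generation $k$. Therefore
$$|\xi^N(s')-\xi^N(s)|\le3\ell_k\le\lambda\omega(s'-s).\tag{4.1}$$

For large $\lambda$ we have $Lh_k\le\ell_k/2$ for all $k$. The coefficients of $\xi^N$ are bounded by $L$, so the exponential martingale inequality, applied to each coordinate, gives
$$P\{\theta^N(s)=0\}\le\sum_{k\le N}P\{|\xi^N(s)-\xi^N(s_k)|\ge\ell_k\}\le2n\sum_{k\ge0}\exp\Big(-\frac{\lambda^2\bar\omega_k}{288\,nL^2}\Big).$$
By (2.2), which also implies $\inf_k\bar\omega_k>0$, this is at most $T^{-1}e^{-c_0\lambda^2}$ for $\lambda\ge\lambda_0$.

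Let $\theta$ be a weak limit point of $(\theta^N)$ in the Hilbert space of square integrable progressively measurable processes. It takes values in $[0,1]$ and satisfies the second assertion. For fixed $s<s'$, the constraint $|\int_s^{s'}\theta\,d\xi|\le\lambda\omega(s'-s)$ a.s. defines a closed convex set, hence a weakly closed one. By (4.1), this set contains $\theta^N$ for large $N$, so it contains $\theta$. Taking rational $s,s'$ and using continuity, we obtain the first assertion. ∎

*Proof of Theorem 3.2.* Suppose that (IL) holds. Then $\omega_1(h)=\min\{\omega(h),h^{1/4}\}$ is also a modulus satisfying (IL), and we use Lemma 4.1 for $\omega_1$. If instead $\sigma\equiv0$, the process $\xi$ below is $L$-Lipschitz, and the conclusion of the lemma holds for it with $\theta\equiv1$ and $c_0=1$.

Fix $M_0$ and $\kappa$. For large $\mu$ put
$$\lambda=\log\mu,\qquad\delta=\mu^{-\beta/2},\qquad e_\mu=(\lambda/\mu)^\beta+e^{-c_0\lambda^2/2}+\delta^{1+\beta/2}.$$
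Then $e_\mu=o(\delta)$. We may assume that $\lambda_0\le\lambda<\mu$, $\delta<\kappa$ and $M_0\lambda/\mu+\lambda\delta^{1/4}<\kappa$.

Let $\gamma_t$ be as in Definition 3.1, let $\psi\in\mathcal J^\pm_{\mu,\kappa}(\gamma_t,\tilde v)$, and let $u\in\mathcal U$. The constants below do not depend on $\mu,\gamma_t,\psi$ or $u$. Let $X$ solve (3.1). Apply Lemma 4.1 to $\xi(s)=X(s\vee t)-X(t)$, and set
$$\hat X(s)=(1-\lambda/\mu)\,\gamma(s\wedge t)+\int_0^s\theta\,d\xi .$$
We have $[\![\hat X_T]\!]_\omega\le(\mu-\lambda)+\lambda=\mu$. By the choice of the parameters, almost surely
$$\hat X_s\in\mathbf S_{\mu,\kappa}(\gamma_t)\quad\text{for all }s\in[t,t+\delta].\tag{4.2}$$
Doob's inequality gives, for such $s$,
$$\big\|d_p(X_s,\hat X_s)\big\|_{L^2}\le Ce_\mu,\qquad\big\|d_p(X_s,\gamma_t)+d_p(\hat X_s,\gamma_t)\big\|_{L^2}\le C\big(\sqrt\delta+\lambda/\mu\big).\tag{4.3}$$

In the next formulas, $b$ and $\sigma$ are evaluated at $(X_s,u(s))$, and $\psi$ and its derivatives at $\hat X_s$. Put $\hat Y=\psi$ and $\hat Z=\theta\sigma^TD_x\psi$. By (2.1),
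$$d\hat Y=\big[R-f(X_s,\hat Y,\hat Z,u)\big]ds+\hat Z\,dW,$$
where
$$R=D_t\psi+\theta\langle b,D_x\psi\rangle+\tfrac12\theta^2\operatorname{Tr}(\sigma\sigma^TD_{xx}\psi)+f(X_s,\hat Y,\hat Z,u).$$
Because of (4.2), the bound on the norm of $\psi$ applies and yields
$$|R(s)-\mathscr L\psi(\gamma_t,u(s))|\le C\big(1-\theta(s)+d_p(\hat X_s,\gamma_t)^\beta+d_p(X_s,\gamma_t)\big).$$
The integral of the right side over $[t,t+\delta]$ has $L^2$ norm at most $Ce_\mu$.

Let $(Y,Z)$ solve (3.2) on $[t,t+\delta]$ with $Y(t+\delta)=\tilde v(X_{t+\delta})$. Write
$$f(X_s,\hat Y,\hat Z,u)-f(X_s,Y,Z,u)=A(\hat Y-Y)+\langle\bar A,\hat Z-Z\rangle$$
with $|A|,|\bar A|\le L$. Let $d\Gamma=\Gamma(A\,ds+\bar A\,dW)$ with $\Gamma(t)=1$. Then $\Gamma>0$, $\|\sup_{[t,t+\delta]}|\Gamma-1|\|_{L^2}\le C\sqrt\delta$, and
$$\hat Y(t)-EY(t)=E\big[\Gamma(\hat Y-Y)(t+\delta)\big]-E\int_t^{t+\delta}\Gamma R\,ds .$$
Now $\hat Y(t)=\tilde v(\gamma_t)+O(e_\mu)$, the quantity $\mathscr L\psi(\gamma_t,\cdot)$ is bounded, and $\tilde v$ is Lipschitz. With (4.3) we obtain
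$$\tilde v(\gamma_t)-EY(t)+E\int_t^{t+\delta}\mathscr L\psi(\gamma_t,u(s))\,ds=E\big[\Gamma(t+\delta)\,(\psi-\tilde v)(\hat X_{t+\delta})\big]+O(e_\mu).\tag{4.4}$$

If $\psi\in\mathcal J^+_{\mu,\kappa}$, the expectation on the right is non-negative by (4.2). Choosing $u$ nearly optimal in (3.3), we get $\sup_{u\in U}\mathscr L\psi(\gamma_t,u)\ge-Ce_\mu/\delta$.

If $\psi\in\mathcal J^-_{\mu,\kappa}$, that expectation is non-positive, and $\tilde v(\gamma_t)\ge EY(t)$ by (3.3). Constant controls then give $\sup_{u\in U}\mathscr L\psi(\gamma_t,u)\le Ce_\mu/\delta$.

Since $e_\mu/\delta\to0$, both conditions of Definition 3.1 hold. ∎

## 5 Non-existence of viscosity solutions

If $q$ satisfies (3.5) and $X$ is a semimartingale from time $t$ with paths in $K$, then (2.1) reduces to $\operatorname{Tr}\,d\langle X\rangle=0$. This proves the "if" part of Theorem 3.7. In Sections 5.1 and 5.2 we assume that $K$ is thin and construct $q$. Put
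$$m(h)=\sup\{|\gamma(s)-\gamma(s')|:\gamma\in K,\ |s-s'|\le h\},$$
which tends to zero with $h$.

### 5.1 A discrete problem

For $N\ge1$ let $t_i=iT/N$. Choose a lattice $Z_N\subset\mathbb R^n$ and a continuous partition of unity $(\chi_z)_{z\in Z_N}$ such that $\chi_z$ is supported within distance $N^{-2}$ of $z$.

Let $\mathcal T_N$ be the set of sequences $a=(a_0,\dots,a_N)$ in $Z_N$ such that $\max_i|a_i-\gamma(t_i)|\le N^{-2}$ for some $\gamma\in K$. This set is finite and stable under stopping. The increments $\Delta_ia=a_{i+1}-a_i$ of its elements are bounded by $r_N=m(T/N)+2N^{-2}$, and $r_N\to0$.

**Lemma 5.1.** *Let $\varepsilon>0$. For all large $N$ there are vectors $p_i=p_i(a_0,\dots,a_i)$ with $|p_i|\le\varepsilon$ such that*
$$\Big|\sum_{i<N}\big(|\Delta_ia|^2+\langle p_i,\Delta_ia\rangle\big)\Big|\le\varepsilon\qquad\text{for all }a\in\mathcal T_N .$$

*Proof. Step 1: backward induction.* Put $G_N=0$ and
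$$G_i(a)=\min_{|p|\le\varepsilon}\ \max_{a'}\big\{|\Delta_ia'|^2+\langle p,\Delta_ia'\rangle+G_{i+1}(a')\big\},$$
where $a'$ runs over the elements of $\mathcal T_N$ that agree with $a$ up to index $i$. Then $G_i$ depends only on $a_0,\dots,a_i$. Taking for $a'$ the sequence stopped at $i$, we see inductively that $G_i\ge0$. A minimizer $\bar p_i=\bar p_i(a_0,\dots,a_i)$ satisfies
$$|\Delta_ia|^2+\langle\bar p_i,\Delta_ia\rangle\le G_i(a)-G_{i+1}(a).\tag{5.1}$$

By the minimax theorem, $G_i(a)$ is the maximum of
$$E|\Delta_ia'|^2-\varepsilon|E\Delta_ia'|+EG_{i+1}(a')$$
over all laws on the possible next entries $a'_{i+1}$. Compose maximizing laws. For every $j$ and $a$, this yields a random element $\xi$ of $\mathcal T_N$ that agrees with $a$ up to index $j$ and satisfies $G_j(a)=Q-\varepsilon B$, where
$$Q=E\sum_{i\ge j}|\Delta_i\xi|^2,\qquad B=E\sum_{i\ge j}\big|E[\Delta_i\xi\mid\xi_0,\dots,\xi_i]\big| .$$

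*Step 2: $\max_{j,a}G_j(a)\to0$ as $N\to\infty$.* Otherwise, along a subsequence, there are indices $j_N$ and random sequences $\xi^N$ as above with
$$Q_N-\varepsilon B_N\ge c>0.\tag{5.2}$$
Let $X^N$ be the polygonal interpolation of $\xi^N$. It has finitely many possible paths, all within $r_N$ of $K$. So the paths of all the $X^N$ lie in one compact subset of $C([0,T],\mathbb R^n)$. Along a further subsequence, $\tau_N:=j_NT/N\to t$ and $X^N$ converges in law to a process $X$. This process has paths in $K$ and is deterministic on $[0,t]$.

For $l\ge1$ put $s_k=t+k(T-t)/l$. Choose grid points $\tau_N=s_0^N\le\dots\le s_l^N=T$ with $s_k^N\to s_k$. For large $N$, the oscillation of $X^N$ on each of these $l$ blocks is at most $o_l=m(2T/l)+1/l$. Apply on each block the identity
$$|\xi_{j'}-\xi_j|^2=\sum_{j\le i<j'}|\Delta_i\xi|^2+2\sum_{j\le i<j'}\langle\xi_i-\xi_j,\Delta_i\xi\rangle .$$
Taking expectations, we find
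$$Q_N\le E\sum_{k<l}|X^N(s^N_{k+1})-X^N(s_k^N)|^2+2o_lB_N.\tag{5.3}$$
First use this for one $l$ with $2o_l\le\varepsilon/2$. Together with (5.2), it gives $\varepsilon B_N/2\le l\,o_l^2$. Thus $\bar B=\limsup B_N$ is finite.

Now let $t\le\rho_0<\dots<\rho_J\le T$, and approximate these times by grid points $\rho_k^N\ge\tau_N$. For continuous maps $\phi_k$ from $C([0,T],\mathbb R^n)$ to the unit ball,
$$E\sum_{k<J}\big\langle\phi_k(X^N(\cdot\wedge\rho^N_k)),\,X^N(\rho^N_{k+1})-X^N(\rho_k^N)\big\rangle\le B_N .$$
Let $N\to\infty$, and then approximate Borel maps by continuous ones. We obtain
$$E\sum_{k<J}\big|E[X(\rho_{k+1})-X(\rho_k)\mid X_{\rho_k}]\big|\le\bar B .$$
So $X$ is a quasimartingale on $[t,T]$ in its own filtration and, by continuity, in the usual augmentation.

By the theorem of Fisk and Rao [9, 13], a bounded continuous quasimartingale is the sum of a continuous martingale and a continuous process of integrable variation. Since $K$ is thin, the martingale is constant. Hence the total variation $V$ of $X$ on $[t,T]$ is integrable; this is trivial if $t=T$. Letting $N\to\infty$ in (5.2) and (5.3), we get $c\le o_l(EV+2\bar B)$ for every $l$. This is impossible, since $o_l\to0$.

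*Step 3: a two-sided bound.* Use $\bar p_i$ only when the running sum is positive:
$$S_0=0,\qquad p_i=\bar p_i\mathbf 1_{\{S_i>0\}},\qquad S_{i+1}=S_i+|\Delta_ia|^2+\langle p_i,\Delta_ia\rangle .$$
The sequence $S$ can decrease only from a positive value, and by at most $\varepsilon r_N$. Thus $S_N\ge-\varepsilon r_N$. If $S_N>0$, let $j$ be the last index with $S_j\le0$. Then $S_{j+1}\le r_N^2$, and (5.1) gives $S_N\le r_N^2+G_{j+1}(a)$. Step 2 completes the proof. ∎

### 5.2 Proof of Theorem 3.7

Let $\mathcal Y$ be the linear space of bounded continuous maps $y:\hat\Lambda\to\mathbb R^n$ that vanish on $\hat\Lambda_0$ and satisfy
$$|y(\gamma_s)-y(\gamma_r)|\le L_y|s-r|,\qquad\gamma\in\hat\Lambda_T,\quad r,s\in[0,T],$$
for some $L_y>0$. The integral of $y$ against the path is defined by parts:
$$I_y(\gamma_t)=\int_0^t\langle\gamma(t)-\gamma(s),dy(\gamma_s)\rangle=\langle y(\gamma_t),\gamma(t)\rangle-\int_0^t\langle\gamma(s),dy(\gamma_s)\rangle .$$
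By continuity in time, $y(\gamma_t)$ does not depend on the last value of $\gamma_t$. Hence
$$y(\gamma_t^x)=y(\gamma_t),\qquad I_y(\gamma_t^x)=I_y(\gamma_t)+\langle y(\gamma_t),x\rangle,\qquad I_y(\gamma_{t,s})=I_y(\gamma_t).\tag{5.4}$$

Suppose that $\gamma^j\to\gamma$ uniformly on $[0,T]$. The equi-Lipschitz functions $s\mapsto y(\gamma^j_s)$ then converge uniformly, and their derivatives converge weakly-$*$ in $L^\infty$. It follows that $I_y(\gamma^j_s)\to I_y(\gamma_s)$ uniformly in $s$. By the last identity in (5.4), $I_y$ is therefore $d_p$-continuous on $\hat\Lambda$.

**Lemma 5.2.** *For every $\varepsilon>0$ there is $y\in\mathcal Y$ such that*
$$|y(\gamma_t)-\gamma(t)|+\big|I_y(\gamma_t)-\tfrac12|\gamma(t)|^2\big|\le2\varepsilon\qquad\text{on }\mathbf K .$$

*Proof.* Take $N$ large and $p_i$ from Lemma 5.1, extended by zero to $Z_N^{i+1}$. Put
$$P_i(x_0,\dots,x_i)=\sum_{a_0,\dots,a_i}\chi_{a_0}(x_0)\cdots\chi_{a_i}(x_i)\,p_i(a_0,\dots,a_i).$$
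This function is continuous and bounded by $\varepsilon$. Let $\gamma\in K$ and $x_i=\gamma(t_i)$. The weights $\prod_{i\le N}\chi_{a_i}(x_i)$ form a probability on $\mathcal T_N$, under which $|\Delta_ia-\Delta_ix|\le2N^{-2}$. Averaging the inequality of Lemma 5.1 gives, uniformly on $K$,
$$\Big|\sum_{i<N}\big(|\Delta_ix|^2+\langle P_i,\Delta_ix\rangle\big)\Big|\le\varepsilon+O(1/N).\tag{5.5}$$

Let $\Pi$ be the projection onto a closed ball that contains all values of the paths of $K$. For $\gamma_t\in\hat\Lambda$ put $x_i=\gamma(t_i\wedge t)$, $y_i=\Pi x_i-\frac12P_i(x_0,\dots,x_i)$ and $y_{-1}=0$. For $0<h<T/N$ define
$$y(\gamma_t)=\sum_{0\le i<N}(y_i-y_{i-1})\min\{1,(t-t_i)^+/h\}.$$
Then $y\in\mathcal Y$. For $t\in[t_i,t_{i+1}]$, its value is a convex combination of $y_{i-1}$ and $y_i$. So $|y(\gamma_t)-\gamma(t)|\le m(2T/N)+\varepsilon/2$ on $\mathbf K$.

As $h\to0$, uniformly in $\gamma\in K$,
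$$I_y(\gamma_T)\to\sum_{i<N}\langle y_i,\Delta_ix\rangle=\tfrac12|\gamma(T)|^2-\tfrac12\sum_{i<N}\big(|\Delta_ix|^2+\langle P_i,\Delta_ix\rangle\big).$$
Times $t<T$ are covered as well, because $I_y(\gamma_t)=I_y(\gamma_{t,T})$ and $\gamma_{t,T}\in K$. By (5.5), it suffices to take $N$ large and then $h$ small. ∎

The next lemma makes an integral that is small on $\mathbf K$ small everywhere, without changing it on $\mathbf K$.

**Lemma 5.3.** *Let $\varepsilon>0$, and let $w\in\mathcal Y$ satisfy $|w|+|I_w|\le\varepsilon$ on $\mathbf K$. There is $z\in\mathcal Y$ such that $z=w$ and $I_z=I_w$ on $\mathbf K$, and*
$$|z(\gamma_t)|\le3\varepsilon,\qquad|I_z(\gamma_t)|\le6\varepsilon(1+\|\gamma_t\|_0)\qquad\text{on }\hat\Lambda .$$

*Proof.* Let $\phi$ equal $1$ on $[0,\varepsilon]$ and $0$ on $[2\varepsilon,\infty)$, and be affine in between. With $h=\varepsilon/L_w$, put
$$M(\gamma_t)=\sup_{s\le t}(|w|+|I_w|)(\gamma_s),\qquad\chi(\gamma_t)=\frac1h\int_{t-h}^t\phi\big(M(\gamma_{s\vee0})\big)\,ds,\qquad z=\chi w .$$
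Along each path, $\chi$ starts at $1$ and is non-increasing and $h^{-1}$-Lipschitz. It is $d_p$-continuous by the uniform convergence noted after (5.4), and it equals $1$ on $\mathbf K$. So $z\in\mathcal Y$, and the two equalities on $\mathbf K$ hold.

Fix $\gamma\in\hat\Lambda_T$ and let $\tau=\inf\{s:M(\gamma_s)\ge2\varepsilon\}\in(0,\infty]$. Then $\chi(\gamma_s)=0$ for $s\ge\tau+h$, and $|w(\gamma_s)|\le3\varepsilon$ for $s\le\tau+h$. This bounds $z$.

For $r<\tau\le s\le\tau+h$ we have
$$I_w(\gamma_s)=I_w(\gamma_r)+\langle w(\gamma_r),\gamma(s)-\gamma(r)\rangle+\int_r^s\langle\gamma(s)-\gamma(r'),dw(\gamma_{r'})\rangle .$$
Letting $r\uparrow\tau$ gives $|I_w(\gamma_s)|\le2\varepsilon+6\varepsilon\|\gamma_s\|_0$. The same bound holds for $s<\tau$. Finally, integration by parts shows that
$$I_z(\gamma_t)=\chi(\gamma_t)I_w(\gamma_t)-\int_0^tI_w(\gamma_s)\,d\chi(\gamma_s).$$
This is an average of values $I_w(\gamma_s)$ with $s\le t\wedge(\tau+h)$, which proves the second bound. ∎

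We can now finish the proof of Theorem 3.7. By Lemma 5.2, choose $y^k\in\mathcal Y$ with error at most $2^{-k}$. Apply Lemma 5.3 to $w=y^{k+1}-y^k$ and $\varepsilon=2^{1-k}$ to get $z^k$. The series
$$y=y^1+\sum_{k\ge1}z^k,\qquad I=I_{y^1}+\sum_{k\ge1}I_{z^k}$$
converge uniformly on bounded subsets of $\hat\Lambda$. Thus $y$ and $I$ are continuous, $y$ is bounded, $I$ grows at most linearly, and the pair $(y,I)$ satisfies the identities (5.4).

On $\mathbf K$ the series telescope, so $y(\gamma_t)=\gamma(t)$ and $I(\gamma_t)=\frac12|\gamma(t)|^2$ there. Define
$$q(\gamma_t)=\tfrac12|\gamma(t)|^2-I(\gamma_t).$$
By (5.4), on all of $\hat\Lambda$ we have $D_tq=0$, $D_xq=\gamma(t)-y(\gamma_t)$ and $D_{xx}q=I_n$. This proves (3.5) and the growth bounds. ∎

### 5.3 Proofs of Theorem 3.3 and Corollary 3.8

If (IL) fails, then $K=\mathbf C^\omega_\mu\cap\Lambda_T$ is thin by Lemma 7.1, and $\mathbf K=\mathbf C_\mu^\omega$. Let $q_\mu$ be the corresponding functional of Theorem 3.7.

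*Proof of Theorem 3.3.* (i) Let $v\in\mathscr C(\Lambda)$. By continuity and density, there are $u_0\in U$, $t_0<T$ and a smooth $\zeta\in\Lambda_T$ with $\sigma(\zeta_{t_0},u_0)\neq0$. Let $\mathbf B$ be the closed $d_p$-ball of radius $2r$ about $\zeta_{t_0}$. Take $r$ so small that $4r^2<T-t_0$, that $v$ is bounded on $\mathbf B$, and that $\operatorname{Tr}\sigma\sigma^T(\cdot,u_0)\ge c>0$ on $\mathbf B$. Put
$$\varphi(\gamma_t)=R\big[(t-t_0)^2+\Upsilon^\zeta(\gamma_t)\big].$$
The bracket vanishes at $\zeta_{t_0}$ and is bounded away from zero at distance at least $r$ from it. We can therefore fix $R$ so that, for every large $\mu$, the minimum of $v+\varphi$ over the compact set $\mathbf B\cap\mathbf C_\mu^\omega$ is attained at a path $\gamma^\mu$ within distance $r$ of $\zeta_{t_0}$.

For $A>0$ let
$$\psi_\mu=(v+\varphi)(\gamma^\mu)-\varphi+Aq_\mu .$$
Then $\psi_\mu\le v$ on $\mathbf B\cap\mathbf C_\mu^\omega$, with equality at $\gamma^\mu$. By (3.5) and Lemma 2.1,
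$$|\psi_\mu|_{2,\beta;\mathbf B\cap\mathbf C^\omega_\mu}\le C(1+A),\qquad\mathscr L\psi_\mu(\gamma^\mu,u_0)\ge\tfrac12cA-C,$$
with $C$ independent of $\mu$ and $A$. Fix $A$ so that the last quantity is at least $1$.

Now choose $\kappa$ small and $M_0$ large, independently of $\mu$. Then $\gamma^\mu$ is admissible in Definition 3.1, $\mathbf S_{\mu,\kappa}(\gamma^\mu)\subset\mathbf B$, and $\psi_\mu\in\mathcal J^-_{\mu,\kappa}(\gamma^\mu,v)$. The lower limit in Definition 3.1 is at most $-1$, so $v$ is not a super-solution.

(ii) As $U$ is compact, we can now arrange that $\operatorname{Tr}\sigma\sigma^T\ge c$ on $\mathbf B\times U$. Maximize $v-\varphi$ and use $\psi_\mu=(v-\varphi)(\gamma^\mu)+\varphi-Aq_\mu$. This functional belongs to $\mathcal J^+_{\mu,\kappa}(\gamma^\mu,v)$ and satisfies $\sup_u\mathscr L\psi_\mu(\gamma^\mu,u)\le C-\frac12cA\le-1$. ∎

*Proof of Corollary 3.8.* If (a) fails, Lemma 7.1 excludes (b), and $q_\mu$ violates (c).

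Assume (a). Fix a unit vector $e$ and $0\le t<t+\delta\le T$. Apply Lemma 4.1, with $\lambda$ large, to the first coordinate $W^1$ of $W$. We obtain a martingale $M(s)=\int_t^{s\vee t}\theta\,dW^1$ with $[\![M]\!]_\omega\le\lambda$ and $E\int_t^{t+\delta}\theta\,ds>0$. A small multiple of $eM$ gives (b).

Let $\psi$ vanish on $\mathbf C^\omega_\mu$. Constant extensions show that $D_t\psi=0$ there. If $[\![\gamma_t]\!]_\omega<\mu$ and $\varepsilon$ is small, then $X=\gamma_{t,T}+\varepsilon eM$ has its paths in the ball. The finite variation part of (2.1) must vanish, so
$$\int_t^{t+\delta}\theta^2\langle D_{xx}\psi(X_s)e,e\rangle\,ds=0\quad\text{a.s.}$$
Hence $\langle D_{xx}\psi\,e,e\rangle$ has a zero within distance $\sqrt\delta+\varepsilon\lambda\omega(\delta)$ of $\gamma_t$. Letting $\varepsilon\to0$ and then $\delta\to0$, for every $e$, gives $D_{xx}\psi(\gamma_t)=0$. Such paths $\gamma_t$ are dense in the ball, and (c) follows. ∎

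## 6 Uniqueness of viscosity solution

### 6.1 Reduction to finite dimensions

Let $0\le t_1<T_1\le T$ and $O=(t_1,T_1)\times\mathbb R^n$. Let $\zeta\in\Lambda_T$ be smooth and constant on $[t_1,T]$, and let $\phi$ be a positive multiple of $\Upsilon^\zeta$. Then $D_t\phi=0$ at times $t\ge t_1$.

For $v_1,v_2$ as in Theorem 3.4, define on $O$
$$V_1=\Big(\sup_{\gamma_t\in\Lambda_t,\ \gamma(t)=x}(v_1-\phi)(\gamma_t)\Big)^{*},\qquad V_2=\Big(\inf_{\gamma_t\in\Lambda_t,\ \gamma(t)=x}(v_2+\phi)(\gamma_t)\Big)_{*}.$$
The stars denote the upper and lower semicontinuous envelopes in $(t,x)$. Both functions are locally bounded. We use the second order semi-jets $J^{2,\pm}$ and their closures $\bar J^{2,\pm}$ of [5], in all $n+1$ variables.

**Lemma 6.1.** *Let $((a,p),\mathbf A)\in\bar J^{2,+}V_1(t,x)$, and let $A$ be the $x$-block of $\mathbf A$. There are paths $\gamma^i\in\Lambda$ whose end points tend to $(t,x)$, such that $(v_1-\phi)(\gamma^i)\to V_1(t,x)$ and*
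$$\liminf_{i\to\infty}\big[a+H(\cdot,v_1,p+D_x\phi,A+D_{xx}\phi)\big](\gamma^i)\ge0 .$$
*For $\bar J^{2,-}V_2$, the symmetric statement holds with $v_2$ and $-\phi$ in place of $v_1$ and $\phi$, and with $\limsup\le0$.*

*Proof.* Suppose first that the jet lies in $J^{2,+}V_1(t,x)$. Let $P$ be a quadratic polynomial with gradient $(a,p)$ at $(t,x)$ and Hessian $\mathbf A+\varepsilon I$. Then $V_1-P$ has a strict maximum at $(t,x)$ over some closed ball $D\subset O$ centered there.

For large $\mu$, let $\gamma^\mu$ maximize $(v_1-\phi)(\gamma_s)-P(s,\gamma(s))$ over the compact set of $\gamma_s\in\mathbf C^\omega_\mu$ with $(s,\gamma(s))\in D$. Every path can be approximated by polygonal paths with the same end point. So the maxima increase to $(V_1-P)(t,x)$. By strictness, the end points of $\gamma^\mu$ tend to $(t,x)$, and $(v_1-\phi)(\gamma^\mu)\to V_1(t,x)$. In particular $\phi(\gamma^\mu)$, and hence $\|\gamma^\mu\|_0$, is bounded.

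By Lemma 2.1, there are $\kappa$ and $M_0$, independent of large $\mu$, such that $\gamma^\mu$ is admissible in Definition 3.1 and $\phi+P$, after adding a constant, belongs to $\mathcal J^+_{\mu,\kappa}(\gamma^\mu,v_1)$. The definition gives the asserted inequality with $A+\varepsilon I$ in place of $A$.

Since $H$ is uniformly Lipschitz in $(p,A)$, a diagonal argument removes $\varepsilon$ and extends the result to $\bar J^{2,+}$. ∎

### 6.2 Proof of Theorem 3.4

By backward induction in time, it suffices to prove the following. If $v_1\le v_2$ on $\Lambda_{T_1}$, and $0\le T_0<T_1$ with $4L(T_1-T_0)\le1$, then
$$\Theta:=\sup\{(v_1-v_2)(\gamma_t):T_0\le t\le T_1\}\le0 .$$
Suppose that $\Theta>0$. Put $\rho=2L\Theta$, let $k$ be large, and let $\varepsilon=k^{-9}$. Constants $C$ do not depend on $k$.

*Step 1: doubling of variables.* For $T_0\le t\le T_1$ set
$$\Phi(\gamma_t,\eta_t)=v_1(\gamma_t)-v_2(\eta_t)-k^{15}\Upsilon(\gamma_t-\eta_t)-k^5|\gamma(t)-\eta(t)|^2-\rho(T_1-t).$$
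Then $S:=\sup\Phi\ge\Theta/2$. By continuity and density, there are $T_0\le t_1<t_0\le T_1$ and smooth $\gamma^0,\eta^0\in\Lambda_T$, constant on $[t_1,T]$, with $\Phi(\gamma^0_{t_0},\eta^0_{t_0})>S-\varepsilon$. Put
$$\zeta=\tfrac12(\gamma^0+\eta^0),\qquad\phi=32k^{15}\Upsilon^\zeta,\qquad x_0=\gamma^0(t_0).$$
Since $v_1$ and $v_2$ are bounded and uniformly continuous, we can choose $j\ge k^{15}$ such that
$$|v_i(\gamma_t)-v_i(\gamma_{t,s})|\le\varepsilon+j(s-t)^2\qquad\text{for all }\gamma_t,\ s\ge t,\ i=1,2.$$

For $t,s\in(t_1,T_1]$, and with $x=\gamma(t)$, $y=\eta(s)$, define
$$\pi(t,x,s,y)=k^5|x-y|^2+\frac{|x-x_0|^2}k+j(t-s)^2+\rho(T_1-t)+\varepsilon\Big(\frac{t_0-t_1}{t-t_1}+\frac{t_0-t_1}{s-t_1}\Big),$$
$$\Psi(\gamma_t,\eta_s)=(v_1-\phi)(\gamma_t)-(v_2+\phi)(\eta_s)-\pi(t,x,s,y).$$
The functional $\phi$ is unchanged by constant extensions after $t_1$. By Lemma 2.1(i) and the choice of $j$,
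$$\Psi(\gamma^0_{t_0},\eta^0_{t_0})>S-3\varepsilon,\qquad\Psi(\gamma_t,\eta_s)\le\Phi(\gamma_{t,t\vee s},\eta_{s,t\vee s})+\varepsilon-\frac{|x-x_0|^2}k.\tag{6.1}$$

*Step 2: estimates near the supremum.* Call a pair $(\gamma_t,\eta_s)$ *good* if $\Psi(\gamma_t,\eta_s)\ge S-4\varepsilon$, and write $\Delta=d_p(\gamma_t,\eta_s)$. For a good pair, (6.1) gives $|x-x_0|\le Ck^{-4}$.

One of $v_1,v_2$ is Lipschitz. Comparing with $\Phi(\gamma_t,\gamma_t)$ or $\Phi(\eta_s,\eta_s)$, we get
$$v_1(\gamma_t)-v_2(\eta_s)-\rho(T_1-t)\le S+C\Delta.$$
Hence a good pair satisfies
$$C^{-1}k^{15}\Delta^6+k^5|x-y|^2\le\phi(\gamma_t)+\phi(\eta_s)+j(t-s)^2+k^5|x-y|^2\le C\Delta+4\varepsilon .$$
For large $k$ it follows that
$$\Delta\le Ck^{-3},\qquad|x-y|\le Ck^{-4},\qquad\Theta/4\le v_1(\gamma_t)-v_2(\eta_s)\le\Theta+Ck^{-3}.\tag{6.2}$$
The pair $(\gamma^0_{t_0},\eta^0_{t_0})$ is itself good. So $x$ and $y$ are within $Ck^{-4}$ of $\zeta(t_0)$, and Lemma 2.1(ii) gives
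$$|D_x\phi|+|D_{xx}\phi|\le Ck^{-1}\quad\text{at }\gamma_t\text{ and at }\eta_s.\tag{6.3}$$

By (6.2), uniform continuity and the inequality $v_1\le v_2$ on $\Lambda_{T_1}$, the times of good pairs stay away from $T_1$. The last term of $\pi$ keeps them away from $t_1$. Thus the end points of good pairs lie in a compact subset of $O\times O$.

*Step 3: conclusion.* It follows that $V_1(t,x)-V_2(s,y)-\pi$ attains its maximum over $O\times O$ at some point $(\hat t,\hat x,\hat s,\hat y)$, and that this maximum equals $\sup\Psi$.

The theorem on sums [5, Theorem 3.2] provides symmetric matrices $\mathbf A_1,\mathbf A_2$ such that, with the derivatives of $\pi$ taken at this point,
$$((\pi_t,\pi_x),\mathbf A_1)\in\bar J^{2,+}V_1(\hat t,\hat x),\qquad(-(\pi_s,\pi_y),\mathbf A_2)\in\bar J^{2,-}V_2(\hat s,\hat y),$$
and $\operatorname{diag}(\mathbf A_1,-\mathbf A_2)\le D^2\pi+k^{-1}I$. Their spatial blocks satisfy
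$$\langle A_1\xi,\xi\rangle-\langle A_2\xi',\xi'\rangle\le2k^5|\xi-\xi'|^2+3k^{-1}(|\xi|^2+|\xi'|^2).\tag{6.4}$$

Let $\gamma^i$ and $\eta^i$ be the paths given by Lemma 6.1. Since $\Psi(\gamma^i,\eta^i)\to\sup\Psi$, these pairs are eventually good. We have $\pi_t+\pi_s\le-\rho$, $|\pi_x+\pi_y|\le C/k$ and $|\pi_y|\le Ck$. Subtracting the two inequalities of Lemma 6.1 and using (6.3), we obtain
$$\rho\le\limsup_{i\to\infty}\Big[H\big(\gamma^i,v_1(\gamma^i),-\pi_y,A_1\big)-H\big(\eta^i,v_2(\eta^i),-\pi_y,A_2\big)\Big]+\frac Ck .$$
Apply (6.4) to the columns of $\sigma(\gamma^i,u)$ and $\sigma(\eta^i,u)$. By (H) and (6.2), the bracket is at most
$$L\,|v_1(\gamma^i)-v_2(\eta^i)|+C\big(k^5\Delta^2+k\Delta+k^{-1}\big)\le L\Theta+\frac Ck .$$
Therefore $2L\Theta\le L\Theta+C/k$, which is false for large $k$. ∎

## 7 Appendix

The following lemma shows that the balls are thin when the integral test fails. It combines the classical Borel–Cantelli proof of the lower half of the law of the iterated logarithm with a change of time.

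**Lemma 7.1.** *Let the modulus $\omega$ violate (IL). Let $X$ be a continuous semimartingale on $[t,T]$ such that, almost surely, $|X(s')-X(s)|\le\mu\,\omega(s'-s)$ for all $t\le s<s'\le T$. Then $X$ has zero quadratic variation.*

*Proof.* We may assume that $X$ is real-valued. Write $X=X(t)+M+A$, where $M$ is a continuous local martingale and $A$ is continuous and of finite variation. By the Dambis–Dubins–Schwarz theorem, $M=B(\langle M\rangle)$ for a Brownian motion $B$ on a possibly enlarged space.

Fix $r\ge0$ and $\lambda>0$. The events
$$\{|B(r+h_k)-B(r+h_{k+1})|>\lambda\omega(h_k)\},\qquad k\ge0,$$
are independent, and their probabilities are at least $c\exp(-2\lambda^2\bar\omega_k)$ for an absolute constant $c>0$. Since (2.2) fails, infinitely many of them occur. As $\lambda$ is arbitrary, Fubini's theorem shows that almost surely
$$\limsup_{h\downarrow0}\frac{|B(r+h)-B(r)|}{\omega(h)}=\infty\quad\text{for almost every }r\ge0.\tag{7.1}$$

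On the event $\{\langle M\rangle(T)>0\}$, put $\tau(r)=\inf\{s:\langle M\rangle(s)>r\}$ for $0\le r<\langle M\rangle(T)$. Then $B(r)=M(\tau(r))$. The functions $\tau$ and $A\circ\tau$ have finite variation, so both have finite derivatives at almost every $r$. At such a point, for small $h>0$,
$$|B(r+h)-B(r)|\le\mu\,\omega(Ch)+Ch\le C'\omega(h),$$
with constants depending on $r$ and on the sample path. By (7.1), the event $\{\langle M\rangle(T)>0\}$ has probability zero. ∎
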